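# Stochastic Gradient Descent-Ascent with Random Reshuffling: Tight Bounds under Expected Co-coercivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Loizou et al. (2021) proved that stochastic gradient descent-ascent (SGDA) with independent samples has a linear rate governed by $\kappa=\ell/\mu$, the ratio of the expected co-coercivity and quasi-strong monotonicity constants. We determine how far this guarantee extends to random reshuffling. On quadratic games with $n$ components, the largest safe step-size drops from order $1/\ell$ to order $1/(\ell\sqrt{\kappa\min\{n,\kappa\}})$. For $n\ge\kappa$, there are two-player games with no noise at the solution on which reshuffling needs $\Omega(\kappa^2\log(1/\epsilon))$ component evaluations, however the step-size of each epoch is chosen. Independent sampling needs only $O(\kappa\log(1/\epsilon))$. With noise, the limiting mean-square error can also grow by a factor of order $\kappa$. The loss is governed by the expected co-coercivity constant of the transposed Jacobians, and our upper and lower bounds match in this parameter too. In particular, quadratic zero-sum games lose only constant factors.

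## 1 Introduction

Finding an equilibrium of an unconstrained smooth game whose costs are averages over data leads to the problem

$$\text{find } x^*\in\mathbb R^d \text{ with } \xi(x^*)=0,\qquad \xi=\frac1n\sum_{i=1}^n\xi_i. \tag{1}$$

Loizou et al. (2021) analyzed the SGDA update $x\leftarrow x-\alpha\xi_i(x)$ under quasi-strong monotonicity and expected co-coercivity. For a uniformly sampled index, these conditions require, for all $x$,

$$\langle\xi(x),x-x^*\rangle\ge\mu\|x-x^*\|^2, \tag{QSM}$$

$$\frac1n\sum_{i=1}^n\|\xi_i(x)-\xi_i(x^*)\|^2\le\ell\,\langle\xi(x),x-x^*\rangle. \tag{EC}$$

Put $\kappa=\ell/\mu$ and $\sigma^2=\frac1n\sum_i\|\xi_i(x^*)\|^2$. Their Theorem 4.1 states that after $t$ independent samples with $0<\alpha\le1/(2\ell)$, the mean-square error is at most

$$(1-\alpha\mu)^t\|x^0-x^*\|^2+\frac{2\alpha\sigma^2}{\mu}. \tag{2}$$

No individual component has to be monotone. Any unbiased sampling law is allowed, with the corresponding $\ell$ and $\sigma$, provided that the samples are independent across iterations.

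Implementations usually shuffle the data and visit each component once per epoch. Known guarantees for this scheme need more than (QSM) and (EC). For a strongly monotone average of $L$-Lipschitz operators, Das et al. (2022) take $\alpha\le\mu/(5nL^2)$, which is smaller by a factor of order $n$ than the step-size allowed in (2) with $\ell=L^2/\mu$. In minimization, Liu (2026) obtains step-sizes independent of $n$ and guarantees that dominate those of independent sampling, but assumes that every component is convex and smooth.

We show that (2) does not extend to reshuffling. We then find what replaces it for quadratic games, meaning problems (1) with affine components.

**Main Contributions.**

- We introduce *adjoint expected co-coercivity*, with constant $\ell'$, and show that the price of reshuffling is
$$\chi=\min\{\sqrt{\ell'/\ell},\ \kappa\}.$$
Under (QSM) and (EC) alone, its worst value is $\sqrt{\kappa\min\{n,\kappa\}}$.
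- We construct two-player games on which reshuffling diverges above step-sizes of order $1/(\chi\ell)$. On these games it needs $\Omega(\kappa\chi\log(1/\epsilon))$ evaluations, even with adaptive or negative epoch step-sizes (Theorem 5.1).
- We prove a matching upper bound for every $n$ and $d$ (Theorem 4.1), by comparing a shuffled epoch with independent sampling in a larger space.
- We determine the best complexity available from shuffled minibatches (Theorem 5.2), and show that the enlarged noise term of the upper bound is necessary (Theorem 5.3).

**Table 1.** Worst-case component evaluations on quadratic games with $\sigma=0$. The factor $\log(1/\epsilon)$ and rounding to whole epochs are omitted. The last column allows step-sizes in $[0,1/\ell]$.

| Assumption besides (QSM) | Independent sampling | Reshuffling | Best shuffled minibatching |
|---|---|---|---|
| (EC), $n\le\kappa$ | $\Theta(\kappa)$ | $\Theta(\sqrt n\,\kappa^{3/2})$ | $\Theta(n\kappa)$ |
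| (EC), $n\ge\kappa$ | $\Theta(\kappa)$ | $\Theta(\kappa^2)$ | $\Theta(\kappa^2)$ |
| (EC) and its adjoint | $\Theta(\kappa)$ | $\Theta(\kappa\chi)$ | $\Theta(\kappa\min\{n,\chi\})$ |
| (EC), zero-sum | $\Theta(\kappa)$ | $\Theta(\kappa)$ | $\Theta(\kappa)$ |

## 2 Random Reshuffling for Quadratic Games

Throughout, $n\ge2$ and $\kappa\ge4$. A quadratic game has components

$$\xi_i(x)=A_i(x-x^*)+b_i,\qquad \sum_i b_i=0.$$

Let $A=\frac1n\sum_iA_i$ and $S=\frac12(A+A^\top)$. Conditions (QSM) and (EC) become

$$S\succeq\mu I,\qquad \frac1n\sum_iA_i^\top A_i\preceq\ell S. \tag{3}$$

**Definition 2.1 (Shuffled minibatch SGDA).** Before each epoch, choose positive batch sizes $n_1+\dots+n_T=n$ and step-sizes $\alpha_1,\dots,\alpha_T$. These choices may depend on the game and on all earlier epochs. Then draw a fresh uniform permutation of $[n]$, cut it into consecutive batches $I_1,\dots,I_T$ of these sizes, and perform

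$$x\leftarrow x-\frac{\alpha_t}{n_t}\sum_{i\in I_t}\xi_i(x),\qquad t=1,\dots,T.$$

The iterate after $k$ epochs, which cost $nk$ evaluations, is denoted by $x^k$.

*SGDA with random reshuffling* (SGDA-RR) is the case $T=n$ with one common step-size in each epoch. Deterministic gradient descent-ascent (GDA) is the case $T=1$. Every index used by SGDA-RR is uniform, so independence is the only hypothesis behind (2) that fails.

## 3 Adjoint Expected Co-coercivity and Connection to Other Assumptions

To see what reshuffling adds, expand the expected linear part of an epoch:

$$\mathbb E\prod_{t}(I-\alpha A_{\pi(t)})=I-\alpha nA+\frac{\alpha^2}{2}\Big(n^2A^2-\sum_iA_i^2\Big)+O(\alpha^3).$$

For gradients, this kind of expansion underlies the implicit regularization described by Smith et al. (2021). In a game, $\langle x,A_i^2x\rangle=\langle A_i^\top x,A_ix\rangle$, and (EC) controls only the second vector. This motivates the following condition.

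**Assumption 3.1 (Adjoint expected co-coercivity).** For some $\ell'\ge\ell$,

$$\frac1n\sum_iA_iA_i^\top\preceq\ell'S. \tag{AEC}$$

**Proposition 3.2.** Suppose that (3) holds. Then (AEC) holds with $\ell'=n\kappa\ell$. It holds with $\ell'=\ell$ in each of the following cases:

1. Every $A_i$ is symmetric.
2. The components come from a two-player zero-sum game.
3. Every $\xi_i$ is $\ell$-co-coercive.
4. $\frac1n\sum_i\|A_i\|^2\le\mu\ell$.

We therefore assume $\ell\le\ell'\le n\kappa\ell$. Let $\mathcal Q=\mathcal Q(n,\mu,\ell,\ell')$ be the class of quadratic games, in all dimensions, that satisfy (3) and (AEC). For $\ell'=n\kappa\ell$, this is exactly the class defined by (QSM) and (EC).

## 4 Convergence Analysis

**Theorem 4.1 (Constant step-size).** Consider a game in $\mathcal Q$. For $\alpha>0$, put

$$r=\max\big\{1,\ \min\{4\alpha\ell',\,16\kappa\}\big\}.$$

Suppose that $80r\alpha\ell\le1$, which holds whenever $\alpha\le1/(1280\chi\ell)$. Then SGDA-RR satisfies

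$$\mathbb E\|x^k-x^*\|^2\le e^{-\alpha\mu nk}\|x^0-x^*\|^2+\frac{40\,r\,\alpha\sigma^2}{\mu}. \tag{4}$$

The theorem does not require $n\alpha\ell$ to be small, so an epoch need not resemble a single full-batch step.

**Corollary 4.2 (No loss from reshuffling).** In each of the four cases of Proposition 3.2, inequality (4) holds with $r=1$ for all $0<\alpha\le1/(80\ell)$.

In these cases, reshuffling satisfies (2) up to absolute constants. This includes zero-sum games with non-monotone components. If $\|A_i\|\le L$ for all $i$, case 4 applies with $\ell=L^2/\mu$. For quadratic games, this removes the factor $n$ from the step-size and the linear rate of Das et al. (2022, Theorem 1).

## 5 Lower Bounds

**Theorem 5.1 (Arbitrary epoch step-sizes).** There are a two-player game in $\mathcal Q$ with $\sigma=0$ and a point $x^0\ne x^*$ for which the following hold.

1. With any constant step-size $\alpha\ge2^{14}/(\chi\ell)$, the mean-square error of SGDA-RR grows exponentially.
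2. With any real epoch step-sizes, chosen adaptively as in Definition 2.1,
$$\mathbb E\|x^k-x^*\|^2\ge\exp\Big(-\frac{2^{14}\,nk}{\kappa\chi}\Big)\|x^0-x^*\|^2\qquad\text{for all }k.$$

Theorems 4.1 and 5.1 locate the stability threshold of $\mathcal Q$ at $\Theta(1/(\chi\ell))$. When $\sigma=0$, they show that reducing the mean-square error by a factor $\epsilon\in(0,1)$ in whole epochs costs

$$\Theta\big(n+\kappa\chi\log(1/\epsilon)\big)$$

evaluations in the worst case.

The resulting $\kappa^2$ is different from the familiar $(L/\mu)^2$ cost of GDA on rotations, which is already contained in $\kappa=\ell/\mu$. In fact, for large $\chi$, the average matrix of the hard game is diagonal. The players interact only through the sampling noise.

Minibatching and changes of step-size within an epoch give limited relief.

**Theorem 5.2 (Arbitrary minibatches).** There are a two-player game in $\mathcal Q$ with $\sigma=0$ and a point $x^0\ne x^*$ such that every method in Definition 2.1 with step-sizes in $[0,1/\ell]$ satisfies

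$$\mathbb E\|x^k-x^*\|^2\ge\exp\Big(-\frac{32\,nk}{\kappa\min\{n,\chi\}}\Big)\|x^0-x^*\|^2\qquad\text{for all }k.$$

The step-size cap has the natural order: on this game, even GDA is unstable at constant step-sizes above $8/\ell$.

**Optimal Minibatch Size.** GDA needs $O(\kappa\log(1/\epsilon))$ epochs (Loizou et al., 2021, Corollary 4.2). Theorem 5.2 is therefore attained by the full batch when $n\le\chi$, and by single samples when $n\ge\chi$. Under (QSM) and (EC) alone with $n\le\kappa$, none of these shuffled methods improves on GDA in the worst case by more than a constant. Independent sampling improves on it by a factor of order $n$.

**Theorem 5.3 (Size of the neighborhood).** Let $0<\alpha\le1/(n\mu)$ and $\sigma>0$. There is a game in $\mathcal Q$ of dimension $n$, with noise $\sigma^2$, on which SGDA-RR with step-size $\alpha$ satisfies, from every starting point,

$$\liminf_{k\to\infty}\mathbb E\|x^k-x^*\|^2\ge\frac{\min\{\alpha\ell',\kappa\}}{240}\cdot\frac{\alpha\sigma^2}{\mu}.$$

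Hence the second term of (4) is sharp whenever Theorem 4.1 applies and $1/\ell'\le\alpha\le1/(n\mu)$. For $\ell'=n\kappa\ell$ and $\alpha=1/(n\ell)$, the limiting error exceeds the second term of (2) by a factor of order $\kappa$. We do not claim sharpness outside the stated range. For very small steps, known bounds that are quadratic in $\alpha$ are better (Das et al., 2022).

## 6 A Two-Dimensional Example

The constants above are not optimized, and the effect already appears at moderate condition numbers. Take $n=d=2$, $b_\pm=0$, and

$$A_\pm=\begin{pmatrix}\mu&\pm\ell/2\\ \mp p&\ell/2\end{pmatrix},\qquad p=\sqrt{\mu(\ell-\mu)}.$$

Here $A=\operatorname{diag}(\mu,\ell/2)$, and (EC) holds with equality. Averaging over the two orders gives the expected epoch matrix

$$(I-\alpha A)^2+\tfrac12\alpha^2p\ell\,I.$$

Its first diagonal entry exceeds $1$ once $\alpha\ge4/(\ell\sqrt{\kappa-1})$. Thus, for $\kappa\ge65$ and $\alpha=1/(2\ell)$, independent sampling converges linearly while reshuffling diverges in mean square.

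## 7 Conclusion and Future Directions of Research

For quadratic games, expected co-coercivity determines the rate of independent sampling, while the rate of reshuffling also depends on its adjoint. The worst-case loss is of order $\chi$ and can reach $\kappa$.

Appendix D shows that for nonlinear operators, no choice of step-size $\alpha\le1/(2\ell)$ depending only on $(n,\mu,\ell)$ guarantees convergence. The sharp threshold under an added smoothness assumption remains open. So does the dependence on the dimension when $n\gg\chi$, where our hard games have dimension exponential in $n/\chi$. We have not studied reshuffled consensus optimization.

# Supplementary Material

Appendix A proves Proposition 3.2, Appendix B the upper bound, and Appendix C the lower bounds. Appendix D treats nonlinear operators, and Appendix E discusses further related work. We translate coordinates so that $x^*=0$.

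## A Proof of Proposition 3.2

Jensen's inequality and (3) give $\|Ax\|^2\le\ell\langle Ax,x\rangle$. Thus $\|A\|\le\ell$ and $S\preceq\ell I$. Using (3) again, $\|A_i\|^2\le n\ell^2$ for every $i$. Therefore $A_iA_i^\top\preceq n\ell^2I\preceq n\kappa\ell S$.

Case 1 is immediate.

In case 2, let $D=\operatorname{diag}(I,-I)$ correspond to the two players. Each $A_i$ has symmetric diagonal blocks, and its off-diagonal blocks are negative transposes of each other. Hence $A_i^\top=DA_iD$ and $DSD=S$. Conjugating the second inequality of (3) by $D$ gives (AEC).

In case 3, co-coercivity of $A_i$ is equivalent to $\|I-2A_i/\ell\|\le1$, which is invariant under transposition. Thus $A_iA_i^\top\preceq\frac\ell2(A_i+A_i^\top)$, and we average over $i$.

In case 4, the left side of (AEC) is at most $\mu\ell I\preceq\ell S$. ∎

## B Proof of Theorem 4.1

First we check that $\alpha\le1/(1280\chi\ell)$ implies $80r\alpha\ell\le1$. This is clear if $r=1$, since $\chi\ge1$. Otherwise, use $r\le16\kappa$ when $\chi=\kappa$, and $r\le4\alpha\ell'=4\alpha\ell\chi^2$ when $\chi=\sqrt{\ell'/\ell}$.

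Fix the starting point $x$ of an epoch, and let $x^+$ be its endpoint.

### B.1 Comparison with Poisson Sampling

For finite sets $Z_1,\dots,Z_n\subset[0,1]$, define

$$F(Z)=x+\sum_{K=1}^n(-\alpha)^K\sum A_{i_K}\cdots A_{i_2}(A_{i_1}x+b_{i_1}). \tag{5}$$

The inner sum runs over *distinct* indices $i_1,\dots,i_K$ and times $t_1<\dots<t_K$ with $t_j\in Z_{i_j}$.

Suppose that each $Z_i$ consists of one uniform point, independently. Sorting these points gives a uniform permutation, and (5) is the expansion of the corresponding epoch. So $F(Z)$ has the law of $x^+$.

**Lemma B.1.** If $Z_1,\dots,Z_n$ are instead independent Poisson processes of rate one, then $\mathbb E\|x^+\|^2\le\mathbb E\|F(Z)\|^2$.

*Proof.* Fix every set except $Z_i$. Each term of (5) uses the index $i$ at most once, so

$$F(Z)=a+\sum_{t\in Z_i}h(t)$$

for a vector $a$ and a bounded, piecewise constant function $h:[0,1]\to\mathbb R^d$. If $Z_i$ is one uniform point, the second moment of $F(Z)$ is

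$$\Big\|a+\int_0^1 h\Big\|^2+\int_0^1\|h\|^2-\Big\|\int_0^1 h\Big\|^2.$$

If $Z_i$ is a Poisson process, it is the same expression without the last term. Replacing the sets one at a time proves the claim. ∎

### B.2 Lifting to a Larger Space

We now enforce the distinctness in (5) algebraically. Let $f_0,f_1$ be the standard basis of $\mathbb R^2$. For $\theta>0$, put

$$R=f_1f_0^\top,\qquad N=f_1f_1^\top,\qquad W(\theta)=I-2N+\theta R-\theta^{-1}R^\top=\begin{pmatrix}1&-1/\theta\\ \theta&-1\end{pmatrix}.$$

Then $W(\theta)^2=0$, $f_0^\top W(\theta)f_0=1$, and $\|W(\theta)\|=\theta+1/\theta$.

Work in $(\mathbb R^2)^{\otimes n}\otimes\mathbb R^d$. Let $R_i$, $N_i$ and $W_i(\theta)$ act on the $i$-th copy of $\mathbb R^2$, and let $A_i$ and $S$ act on $\mathbb R^d$. Operators on different factors commute, and (3) and (AEC) remain valid in this space. Write $\mathbf f=f_0^{\otimes n}$.

Using the Poisson processes of Lemma B.1, define a process $Y(t)$ with $Y(0)=\mathbf f\otimes x$. It is constant between points, and at each point of $Z_i$ it jumps according to

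$$Y\leftarrow Y-\alpha W_i(1)\,(A_iY+\mathbf f\otimes b_i).$$

Expanding this recursion gives

$$Y(1)=\mathbf f\otimes x+\sum_{K\ge1}(-\alpha)^K\sum\big(W_{i_K}(1)\cdots W_{i_1}(1)\mathbf f\big)\otimes A_{i_K}\cdots A_{i_2}(A_{i_1}x+b_{i_1}).$$

The inner sum is as in (5), except that indices may repeat. Terms with a repeated index vanish, because the $W_i(1)$ commute and square to zero. For distinct indices, $\langle\mathbf f,W_{i_K}(1)\cdots W_{i_1}(1)\mathbf f\rangle=1$. The $\mathbf f$-component of $Y(1)$ is therefore $F(Z)$.

Finally, introduce a decreasing weight:

$$\theta(t)=\sqrt{r\,e^{1-t}},\qquad X(t)=\operatorname{diag}(1,\theta(t))^{\otimes n}\,Y(t).$$

This rescaling leaves the $\mathbf f$-component unchanged. By Lemma B.1,

$$\|X(0)\|=\|x\|,\qquad \mathbb E\|x^+\|^2\le\mathbb E\|X(1)\|^2. \tag{6}$$

Between jumps, $\dot X=-\frac12\sum_iN_iX$. At a point $t\in Z_i$, the process $X$ jumps by $-\alpha W_i(\theta(t))G_i$, where $G_i=A_iX+\mathbf f\otimes b_i$.

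### B.3 The Energy Estimate

Write

$$Q=\langle X,SX\rangle,\qquad U=\sum_i\|N_iX\|^2=\sum_i\|R_i^\top X\|^2,\qquad \Gamma=\sum_i\|G_i\|^2.$$

By (3), we have $Q\ge\mu\|X\|^2$ and $\Gamma\le2n\ell Q+2n\sigma^2$.

The supremum of $\|X(t)\|$ over $[0,1]$ is at most exponential in the number of Poisson points, so it has moments of all orders. Dynkin's formula thus gives $\frac{d}{dt}\mathbb E\|X\|^2=\mathbb E\Delta$, where

$$\Delta=-U-2\alpha\sum_i\langle W_i(\theta)G_i,X\rangle+\alpha^2\sum_i\|W_i(\theta)G_i\|^2.$$

Since $\sum_ib_i=0$, we have $\sum_i\langle G_i,X\rangle=nQ$. Using also $R_i^\top\mathbf f=0$, we obtain

$$\Delta\le-U-2\alpha nQ+T_1+T_2+\alpha^2(\theta+1/\theta)^2\Gamma, \tag{7}$$

where

$$T_1=2\alpha\sum_i\langle G_i,(2N_i-\theta R_i^\top)X\rangle,\qquad T_2=\frac{2\alpha}{\theta}\sum_i\langle R_i^\top A_iX,X\rangle.$$

The ranges of $N_i$ and $R_i^\top$ are orthogonal, so

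$$T_1\le2\alpha\sqrt{(4+\theta^2)\Gamma U}\le\frac U2+2\alpha^2(4+\theta^2)\Gamma.$$

We bound $T_2$ in two ways. From $\|R_i\|=1$ and (3),

$$T_2\le\frac{2\alpha}{\theta}\|X\|\sum_i\|A_iX\|\le\frac{2\alpha n}{\theta}\|X\|\sqrt{\ell Q}\le\frac{2\sqrt\kappa}{\theta}\,\alpha nQ.$$

From $\langle R_i^\top A_iX,X\rangle=\langle R_i^\top X,A_i^\top X\rangle$ and (AEC),

$$T_2\le\frac{2\alpha}{\theta}\sqrt{U\,n\ell'Q}\le\frac U2+\frac{2\alpha\ell'}{\theta^2}\,\alpha nQ.$$

Since $\theta^2\ge r\ge\min\{16\kappa,4\alpha\ell'\}$, one of these bounds gives $T_2\le\frac12U+\frac12\alpha nQ$.

Substitute into (7). The terms in $U$ cancel. Because $1\le r\le\theta^2\le er$, the coefficient of $\alpha^2\Gamma$ is at most $3\theta^2+11\le20r$. Using $80r\alpha\ell\le1$, we conclude that

$$\Delta\le-\tfrac32\alpha nQ+40r\alpha^2n(\ell Q+\sigma^2)\le-\alpha\mu n\|X\|^2+40r\alpha^2n\sigma^2.$$

Grönwall's inequality and (6) now give

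$$\mathbb E\|x^+\|^2\le e^{-\alpha\mu n}\|x\|^2+(1-e^{-\alpha\mu n})\frac{40r\alpha\sigma^2}{\mu}.$$

Iterating over epochs proves (4). Corollary 4.2 follows because $\ell'=\ell$ and $\alpha\le1/(80\ell)$ imply $r=1$. ∎

## C Proofs of the Lower Bounds

For bounded $\chi$ we use the standard *rotation game*, in which all $b_i=0$ and

$$A_i=\begin{pmatrix}\mu&\omega\\-\omega&\mu\end{pmatrix},\qquad\omega^2=\mu(\ell-\mu).$$

It is zero-sum and belongs to $\mathcal Q$. Whatever the batch, a step of size $\alpha$ multiplies $\|x\|^2$ by $1-2\alpha\mu+\alpha^2\mu\ell$. This factor is at least $1-1/\kappa\ge e^{-2/\kappa}$, and it exceeds $1$ for $\alpha>2/\ell$. This proves Theorem 5.1 when $\chi<2^{13}$ and Theorem 5.2 when $\chi<4$. It also gives the lower bounds of order $\kappa$ in Table 1.

### C.1 The Simplex Block

Our building block is a nonsymmetric version of the simplex construction of De Sa (2020). For $s\ge2$, let $v_1,\dots,v_s\in\mathbb R^{s-1}$ be the unit vertices of a centered regular simplex. Thus

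$$\sum_iv_i=0,\qquad \frac1s\sum_iv_iv_i^\top=\frac{I}{s-1},\qquad \langle v_i,v_j\rangle=-\frac1{s-1}\quad(i\ne j).$$

Define

$$B_i=\begin{pmatrix}\nu&q\,v_i^\top\\-p\,v_i&\lambda I\end{pmatrix}\in\mathbb R^{s\times s}.$$

Their average is $B=\operatorname{diag}(\nu,\lambda I)$, and

$$\begin{aligned}\frac1s\sum_iB_i^\top B_i&=\operatorname{diag}\Big(\nu^2+p^2,\ \big(\lambda^2+\tfrac{q^2}{s-1}\big)I\Big),\\ \frac1s\sum_iB_iB_i^\top&=\operatorname{diag}\Big(\nu^2+q^2,\ \big(\lambda^2+\tfrac{p^2}{s-1}\big)I\Big).\end{aligned} \tag{8}$$

Let $u$ be the first basis vector of $\mathbb R^s$. The next lemma shows that, without replacement, the first coordinate behaves as a mixture of scalar problems. One of them can have negative curvature even though $B\succ0$.

**Lemma C.1.** Let $p,q>0$, and put

$$\beta=\sqrt{\frac{pq}{s-1}},\qquad H=\begin{pmatrix}\nu&-\beta\\-\beta&\lambda\end{pmatrix}.$$

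There is a random variable $g$, supported on the eigenvalues of $H$, with $\mathbb Eg=\nu$ and $\mathbb Eg^2=\nu^2+\beta^2$, such that

$$u^\top B_{i_K}\cdots B_{i_1}u=\mathbb E g^K\qquad\text{for all distinct }i_1,\dots,i_K.$$

*Proof.* By induction, $B_{i_K}\cdots B_{i_1}u$ has the form $(a,\sum_{j\le K}c_jv_{i_j})$. Put $c=\sum_jc_j$. Applying $B_i$ with an unused index $i$ maps $(a,c)$ to

$$\Big(\nu a-\frac{q}{s-1}c,\ \ -pa+\lambda c\Big).$$

The matrix of this map is conjugate to $H$ by a diagonal matrix. The required entry is therefore $(H^K)_{11}$. Let $g$ have the spectral distribution of $H$ at the first basis vector. ∎

### C.2 The Hard Games

Choose an integer $s$ and a real number $\rho>0$ with

$$2\le s\le n,\qquad \rho^2\le\ell'/\ell,\qquad \rho^2\le\kappa(s-1)/4. \tag{9}$$

Set

$$\nu=2\mu,\qquad\lambda=\ell/2,\qquad p=\sqrt{\mu\ell},\qquad q=\rho\sqrt{\mu\ell}.$$

Since $\kappa\ge4$, we have $\nu\le\lambda$ and $\nu^2\le\mu\ell\le\ell^2/4$. By (9), we have $q^2\le\mu\ell'$ and $q^2/(s-1)\le\ell^2/4$. The two matrices in (8) are therefore at most $\ell B$ and $\ell'B$, respectively. Also $\beta\le\ell/2$, so $g\le\lambda+\beta\le\ell$.

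Let $m=\lfloor n/s\rfloor$, so that $ms\ge n/2$, and work in $(\mathbb R^s)^{\otimes m}$. Split $ms$ of the indices into $m$ groups of size $s$. The $i$-th component of group $j$ is $B_i^{(j)}$, the matrix $B_i$ acting on the $j$-th tensor factor. The remaining components are zero, and all $b_i=0$. Then

$$A=S=\frac sn\sum_{j=1}^mB^{(j)}\succeq\frac{ms}{n}\nu I\succeq\mu I.$$

Summing the block inequalities over the groups gives (EC) and (AEC), so the game belongs to $\mathcal Q$. The largest eigenvalue of $A$ is $ms\lambda/n\ge\ell/4$.

To obtain two players, assign each tensor basis vector to a player according to the parity of the number of its factors that differ from $u$. The two diagonal blocks of every $A_i$ are then nonnegative diagonal matrices. Hence each $\xi_i$ comes from two quadratic costs, each convex in its own player's variables.

Put $\mathbf u=u^{\otimes m}$, and let $g_1,\dots,g_m$ be independent copies of $g$. Set $\gamma_i=g_j$ if component $i$ belongs to group $j$, and $\gamma_i=0$ for the zero components.

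**Lemma C.2.** Fix the batch sizes and step-sizes of an epoch, and let $\Pi$ be its random matrix. For every $x$,

$$\mathbb E\langle\mathbf u,\Pi x\rangle=\Phi\,\langle\mathbf u,x\rangle,\qquad \Phi=\mathbb E\prod_{t=1}^T\Big(1-\frac{\alpha_t}{n_t}\sum_{i\in I_t}\gamma_i\Big). \tag{10}$$

The second expectation is over the permutation and the $g_j$.

*Proof.* Fix the permutation and expand $\mathbf u^\top\Pi\mathbf u$. Every monomial uses distinct indices and factorizes over the groups. By Lemma C.1, its value is unchanged if we replace each $A_i$ by $\gamma_i$ and take the expectation. Averaging over permutations gives $\mathbf u^\top(\mathbb E\Pi)\mathbf u=\Phi$.

Any permutation of the simplex vertices extends to an orthogonal map of $\mathbb R^s$ that fixes $u$. Let $O$ be a tensor product of $m$ such maps. Conjugation by $O$ permutes the components within their groups, so $O$ commutes with $\mathbb E\Pi$. The average of all these maps $O$ is $\mathbf u\mathbf u^\top$, because the $v_i$ span $\mathbb R^{s-1}$ and sum to zero. Thus $\mathbb E\Pi$ commutes with $\mathbf u\mathbf u^\top$, which gives $\mathbf u^\top\mathbb E\Pi=\Phi\mathbf u^\top$. ∎

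Start at $x^0=\mathbf u$. Condition on the past and on the choices made for the next epoch. By Jensen's inequality, the conditional mean of $\langle\mathbf u,x^{k+1}\rangle^2$ is at least $\Phi^2\langle\mathbf u,x^k\rangle^2$. Consequently, if every permitted choice has $\Phi\ge\Phi_0>0$, then

$$\mathbb E\|x^k\|^2\ge\Phi_0^{2k}. \tag{11}$$

### C.3 Proof of Theorem 5.1

Assume $\chi\ge2^{13}$. Put $M=\min\{n,2^{-12}\chi\}\ge2$, and let $s$ be the largest even integer not exceeding $M$. Then $M<s+2\le4(s-1)$.

Take $\rho=2^{-8}\chi$. Since $\chi^2\le\ell'/\ell\le n\kappa$ and $\chi\le\kappa$,

$$\chi^2\le\kappa\min\{n,\chi\}\le2^{12}\kappa M\le2^{14}\kappa(s-1).$$

This verifies (9).

For SGDA-RR with step-size $\alpha$, formula (10) becomes

$$\Phi=\varphi(\alpha)^m,\qquad\varphi(\alpha)=\mathbb E(1-\alpha g)^s.$$

Because $s$ is even, $\varphi$ is convex on $\mathbb R$. Moreover, $\varphi(0)=1$ and $\varphi'(0)=-2s\mu$. Define

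$$\bar\alpha=\frac{8}{\rho\ell}=\frac{2^{11}}{\chi\ell},$$

so that $s\bar\alpha\ell\le\frac12$. For $0\le\alpha\le\bar\alpha$, the bound $g\le\ell$ and Bernoulli's inequality give $(1-\alpha g)^{s-2}\ge\frac12$. Hence

$$\varphi''(\alpha)\ge\tfrac12s(s-1)\,\mathbb Eg^2>\tfrac12s(s-1)\beta^2=\tfrac12s\rho\mu\ell.$$

Taylor's formula yields

$$\varphi(\bar\alpha)>1-2s\mu\bar\alpha+\tfrac14s\rho\mu\ell\,\bar\alpha^2=1.$$

By convexity, $\varphi(\alpha)\ge\varphi(\bar\alpha)>1$ for all $\alpha\ge\bar\alpha$. Part 1 follows from (11).

For every real $\alpha\le\bar\alpha$, Jensen's inequality and $2\bar\alpha\mu\le\frac12$ give

$$\varphi(\alpha)\ge(1-2\alpha\mu)^s\ge(1-2\bar\alpha\mu)^s\ge e^{-4\bar\alpha\mu s}.$$

Thus $\Phi\ge e^{-4\bar\alpha\mu n}$ for every real step-size. Since $8\bar\alpha\mu=2^{14}/(\kappa\chi)$, part 2 follows from (11). ∎

### C.4 Proof of Theorem 5.2

Assume $\chi\ge4$. Take $s=\min\{n,1+\lfloor\chi/4\rfloor\}$ and $\rho=s-1$. Since $\rho\le\chi/4$, condition (9) holds.

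Now $\beta^2=\mu\ell=\nu\lambda$, so the eigenvalues of $H$ are $0$ and $\nu+\lambda\le\ell$. From $\mathbb Eg=\nu$, we get

$$\mathbb P(g=0)=\frac{\lambda}{\nu+\lambda}=\frac1{1+4/\kappa}\ge e^{-4/\kappa}.$$

For step-sizes in $[0,1/\ell]$, every factor in (10) is nonnegative. All factors equal $1$ on the event $g_1=\dots=g_m=0$. Hence $\Phi\ge e^{-4m/\kappa}$. Finally, $m\le n/s\le4n/\min\{n,\chi\}$, and (11) gives the claim. ∎

### C.5 Proof of Theorem 5.3

Use a single simplex block, with $s=n$, $A_i=B_i$, $b_i=(0,\sigma v_i)$, and

$$\nu=\mu,\qquad p=0,\qquad\lambda=\min\Big\{\frac\ell2,\frac1{n\alpha}\Big\},\qquad q^2=\frac12\min\{\mu\ell',\ (n-1)\lambda\ell\}.$$

We have $\mu\le\lambda\le\ell/2$. By (8), the game belongs to $\mathcal Q$, and its noise is $\sigma^2$.

Write the iterates within an epoch as $(a_t,y_t)\in\mathbb R\times\mathbb R^{n-1}$. They satisfy

$$a_t=(1-\alpha\mu)a_{t-1}-\alpha q\langle v_{\pi(t)},y_{t-1}\rangle,\qquad y_t=(1-\alpha\lambda)y_{t-1}-\alpha\sigma v_{\pi(t)}.$$

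The vector $y_0$ is independent of $\pi$, so $\mathbb E\langle v_{\pi(t)},y_0\rangle=0$. Unrolling the recursions gives $\mathbb Ea_n=(1-\alpha\mu)^n\,\mathbb Ea_0-\delta$, where

$$\delta=\frac{\alpha^2q\sigma}{n-1}\sum_{1\le j<t\le n}(1-\alpha\mu)^{n-t}(1-\alpha\lambda)^{t-1-j}\ge\frac{n\alpha^2q\sigma}{2e}.$$

The inequality uses $\alpha\mu\le\alpha\lambda\le1/n$ and $(1-1/n)^{n-1}\ge1/e$.

Over successive epochs, the mean of the first coordinate therefore converges to a limit of absolute value

$$\frac{\delta}{1-(1-\alpha\mu)^n}\ge\frac{\alpha q\sigma}{2e\mu}.$$

Using $n-1\ge n/2$ and $\ell'\le n\kappa\ell$, we also have

$$\frac{\alpha q^2}{\mu}=\frac12\min\{\alpha\ell',\ (n-1)\alpha\lambda\kappa\}\ge\frac18\min\{\alpha\ell',\kappa\}.$$

The theorem follows from Jensen's inequality and $32e^2<240$. ∎

## D Beyond Quadratic Games

**Proposition D.1.** Let $\kappa\ge26$ and $0<\alpha\le1/(2\ell)$. There are two Lipschitz operators on $\mathbb R$ that satisfy (QSM) and (EC), with $x^*=0$ and $\sigma=0$, for which SGDA-RR started at $1$ has $x^k=1$ for all $k$.

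*Proof.* Put $\eta=\alpha\mu\le1/52$. Let $h$ interpolate linearly between

$$h(0)=0,\qquad h(1-3\eta)=(4-3\eta)\mu,\qquad h(1)=2\mu,\qquad h(1+\eta)=-\eta\mu,$$

and extend it continuously by constants outside $[0,1+\eta]$. Checking the nodes shows that $|h(x)|\le5\mu|x|$.

Set $\xi_1(x)=\mu x+h(x)$ and $\xi_2(x)=\mu x-h(x)$. Their average is $\mu x$, and

$$\tfrac12\big(\xi_1(x)^2+\xi_2(x)^2\big)\le26\mu^2x^2\le\ell\mu x^2.$$

The two orders produce the paths $1\to1-3\eta\to1$ and $1\to1+\eta\to1$. ∎

## E More Related Work

**Expected co-coercivity.** Condition (EC) is the operator analogue of the expected smoothness used by Gower et al. (2019). Beznosikov et al. (2023) extend the analysis of Loizou et al. (2021) to proximal, variance-reduced and compressed methods. These results rely on conditionally unbiased estimators.

**Reshuffling in games.** Besides Das et al. (2022), convergence results are known for nonconvex-PŁ games (Cho and Yun, 2023), for the extragradient method (Emmanouilidis et al., 2024), and for quasi-strongly monotone problems (Emmanouilidis et al., 2026). They are stated through Lipschitz constants of the components. We are not aware of an earlier stability threshold or lower bound for reshuffling in terms of (EC).

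**Limits of reshuffling.** Safran and Shamir (2021) and Cha et al. (2023) prove lower bounds in minimization that are driven by noise at the solution. Theorems 5.1 and 5.2 use no such noise. The matrix inequality conjectured by Recht and Ré (2012) was disproved by Lai and Lim (2020) and De Sa (2020), and the latter also gives quadratic problems on which reshuffling is slower. The preprint arXiv:2612.12053 builds on the same simplex construction to locate a step-size threshold for a related inequality. Those examples use symmetric matrices, for which Corollary 4.2 preserves (2) up to constants. The polynomial loss in Appendix C comes from the imbalance between $p$ and $q$.

**Techniques.** Poissonization, Lindeberg's replacement argument and energy estimates with a decreasing weight are standard tools. To our knowledge, their combination with the nilpotent lifting in Appendix B is new in the analysis of reshuffling.
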